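\documentclass[aps,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\begin{document}

\title{Maximal transient growth in non-Hermitian random matrix ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the largest amplification produced by the linear dynamics of an
$N\times N$ non-Hermitian random matrix $J$, namely the squared operator norm
$G(t)$ of $e^{t(J-1)}$ or of $J^t$, at times that grow with $N$. Let the entries
be independent, real or complex, symmetrically distributed and sub-Gaussian on
the scale $W^{-1/2}$, with a doubly stochastic matrix of variances. We prove
that $G(t)$ is asymptotic to $et$ for $1\ll t\ll (W/\log N)^{1/2}$, although the
mean amplification in continuous time decays as $t^{-1/2}$. For the complex
Ginibre ensemble, in which $W=N$, we show that this range is optimal and find
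what follows it. Once $t\gg (N/\log N)^{1/2}\log\log N$, the amplification is
asymptotic to $e^{2\gamma t}/2\gamma$, where $\gamma$ is the growth rate of the
leading eigenvalue. Between the two regimes we determine $G(t)$ for this
ensemble up to a power of $\log N$.
\end{abstract}
\maketitle

Large systems of linear equations with random couplings are basic models of
stability in ecology and in neuroscience \cite{may}. If the coupling matrix is
normal, its eigenvalues determine how large a solution can become. If it is not,
solutions can grow by large factors while every eigenmode is neutral or damped.
The standard measure of this effect is the operator norm of the propagator,
which gives the amplification of the most dangerous initial state
\cite{tref}.

Chalker and Mehlig \cite{cm} brought this question into random matrix theory.
They showed that the eigenvectors of a Ginibre matrix $J$ \cite{gin} are far from
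orthogonal. As a result, for $N\to\infty$, the mean of $\|e^{t(J-1)}u\|^2$ for a
fixed unit vector $u$ decays only as $(4\pi t)^{-1/2}$. Erd\H{o}s, Kr\"uger and
Renfrew \cite{ekr} proved this power law for a wide class of mean-field
ensembles. Seleznova and D\"ornemann \cite{sd} recently located a change in the
mean amplification by a Ginibre power $J^k$ at $k$ of order $\sqrt N$.

These results concern typical initial states, and less is known about the worst
one. For fixed $k$, Bai and Yin \cite{by} showed that
$\limsup\|J^k\|\le k+1$. Strong convergence \cite{ht} identifies the limit as
$\|c^k\|$, where $c$ is a circular operator, and \cite{ora,ks}
\begin{equation}\label{free}
\|c^k\|^2=(k+1)^{k+1}/k^k\le e(k+1).
\end{equation}
Quantitative forms of strong convergence \cite{quant} allow the degree to grow
with $N$. However, Eq.~(\ref{free}) cannot describe a finite matrix for ever,
because its leading eigenvalue must eventually dominate. To our knowledge,
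neither the time at which this happens nor the behaviour of the norm up to that
time has been established. These are the subject of the present paper.

We treat continuous and discrete time together, writing
\[
U_t=e^{t(J-1)}\quad\mbox{or}\quad U_t=J^t\ \ (t\mbox{ an integer}),
\qquad G(t)=\|U_t\|^2 .
\]
The entries $J_{kl}$ are independent, real or complex, and $J_{kl}$ has the same
law as $-J_{kl}$. With $s_{kl}=\E|J_{kl}|^2$, we assume for some $W=W_N$ and all
$n\ge1$ that
\begin{equation}\label{ens}
\sum_k s_{kl}=\sum_l s_{kl}=1,\qquad s_{kl}\le \frac1W,\qquad
\E|J_{kl}|^{2n}\le (2n-1)!!\,s_{kl}\,W^{1-n}.
\end{equation}
In particular $W\le N$. Identically distributed symmetric sub-Gaussian entries
have $W$ of order $N$. Periodic band matrices in any dimension have $W$ of the
order of the number of entries in a row of the band. For a randomly signed
directed Erd\H{o}s--R\'enyi graph, $W$ is the mean degree. The complex Ginibre
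ensemble has standard complex Gaussian entries divided by $\sqrt N$, and $W=N$.

Below, $t=t_N$ is deterministic, $N\to\infty$, and $a\simeq b$ means that
$a/b\to1$ in probability.

\medskip
\noindent{\bf Theorem 1.} {\it Let $J$ have independent symmetric entries
satisfying Eq.~(\ref{ens}).

(a) For every integer $k\ge1$ with $3k^2\le W\log N$, and every $y>0$,
\begin{equation}\label{tail}
\Prob\big(\|J^k\|^2\ge (k+1)\,e^{1+y}\big)\le N\exp\big(-Wy^2/40k^2\big).
\end{equation}

(b) If $W/\log N\to\infty$, $t\to\infty$ and $t^2/W\to0$, then for each fixed
integer $p\ge1$
\begin{equation}\label{mom}
\frac1N\Tr\,(U_tU_t^\dagger)^p\simeq\frac{(pt)^{p-1}}{p!}\times
\begin{cases}1&\mbox{in discrete time},\\
(4\pi pt)^{-1/2}&\mbox{in continuous time}.\end{cases}
\end{equation}

(c) If $t\to\infty$ and $t^2\log N/W\to0$, then in both cases}
\begin{equation}\label{et}
G(t)\simeq e\,t .
\end{equation}

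To describe later times, put $t_*=(N/\log N)^{1/2}$. Let $\ell(z)=\log|z|$ in
discrete time and $\ell(z)=\operatorname{Re}z-1$ in continuous time. The growth
rate of the leading eigenvalue is $\gamma=\max\ell(\lambda)$, the maximum being
over the spectrum of $J$. For the complex Ginibre ensemble it is known that
\begin{equation}\label{gamma}
\gamma\simeq\delta\equiv b/t_*,
\end{equation}
with $b=1/2$ in discrete time \cite{rider} and $b=1/\sqrt8$ in continuous time
\cite{bender}. On the event $\gamma>0$ define
\begin{equation}\label{g}
g(t)=\min_{y\ge\gamma}\frac{e^{2yt}}{2y}=
\begin{cases}e\,t,&t\le 1/2\gamma,\\
e^{2\gamma t}/2\gamma,&t\ge1/2\gamma.\end{cases}
\end{equation}

\noindent{\bf Theorem 2.} {\it Let $J$ be a complex Ginibre matrix, and let
$t\to\infty$, in discrete or continuous time.

(a) If $t/t_*\to0$, or if $t/(t_*\log\log N)\to\infty$, then $G(t)\simeq g(t)$.

(b) For every sequence $t\to\infty$, the ratio $g(t)/G(t)$ is bounded in
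probability, and $G(t)/g(t)\le(\log N)^C$ with probability tending to one, for an
absolute constant $C$. If $t/t_*$ is bounded, then $G(t)/g(t)$ is bounded in
probability.}
\medskip

We comment on these results before proving them. The case $p=1$ of
Eq.~(\ref{mom}) is the decay law of Ref.~\cite{cm}. It holds here for a single
realisation, after averaging over the initial state. Provided $W\gg\log N$, it
covers band and sparse matrices and all $1\ll t\ll\sqrt W$.

The higher moments show how this decay arises. In continuous time a fraction of
order $t^{-3/2}$ of the squared singular values of $U_t$ are of order $t$, and
these account for a mean of order $t^{-1/2}$. Thus the system amplifies some
states without bound while damping a typical one. Equation~(\ref{et}) says that
no singular value escapes from this population. The constant $e$ depends neither
on the law of the entries nor on the geometry of the couplings.

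Theorem 2(b) shows that $G(t)/t\to\infty$ in probability as soon as
$t/t_*\to\infty$. The range in Theorem 1(c) therefore cannot be extended, even in
its logarithm. The worst initial state feels the finite size of the system before
the time $\sqrt N$, while all the moments in Eq.~(\ref{mom}) still have their
limiting form.

The factor $1/2\gamma$ in Eq.~(\ref{g}) is asymptotically the diagonal overlap
$O_{\alpha\alpha}=\langle L_\alpha|L_\alpha\rangle\langle R_\alpha|R_\alpha\rangle$
of Ref.~\cite{cm}, evaluated at the leading eigenvalue. Equation~(\ref{g}) can be
read as follows: the early growth $et$ is the lower envelope of the amplifications
that a single eigenvalue, with growth rate $y$ and overlap $1/2y$, would produce.

Some questions are left open. We do not find the limit of $G/g$ for $t$ between
$t_*$ and $t_*\log\log N$, and we do not claim that it is one. The proof of
Theorem 1 uses the symmetry of the entries, and that of Theorem 2 uses the complex
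Gaussian law.

\medskip
The rest of the paper contains the proofs. Theorem 1 rests on a bound for
$\E\Tr w$, where $w$ is a word in $J$ and $J^\dagger$. The idea is to cut each
Wick graph down to a tree without creating new alternations between $J$ and
$J^\dagger$. Cutting at vertices is suggested by Chapuy's work on one-face maps
\cite{chapuy}. It is the control of alternations that gives the sharp constant.

Consider a product of traces of words, with $n$ letters in all. Each letter stands
for an element $J_{kl}$ or $\overline{J}_{kl}$, and we give it two {\it sockets},
one of row type and one of column type. Matrix multiplication joins the $2n$
sockets into $n$ pairs, which we call {\it corners}. Denote this perfect matching
by $\omega$. Conversely, every perfect matching of the sockets describes a
collection of cyclic words, each defined up to taking its adjoint. A corner joining
two sockets of the same type is a {\it turn}, so turns are the places where $J$
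meets $J^\dagger$. We call $\omega$ {\it balanced} if it describes a single word
with equally many letters $J$ and $J^\dagger$.

Let $n=2q$ and let $\pi$ be a pairing of the letters. For each pair, link the two
row sockets and link the two column sockets. Corners and links then form disjoint
alternating cycles. These cycles are the vertices of a graph
${\cal G}(\omega,\pi)$. It has one edge for each pair of $\pi$, and the two links
of the pair are the ends of that edge. If the graph is connected and has $v$
vertices, its {\it excess} is $\chi=q+1-v\ge0$.

A leaf of the graph is a turn between two paired letters. Removing leaves one at a
time, we see that the graph is a tree exactly when $\omega$ is a single word $w$
and $\pi$ is a non-crossing pairing of its letters $J$ with its letters
$J^\dagger$. The number $T(\omega)$ of such pairings is the trace of $w$ evaluated
at a circular operator \cite{ns}, and it vanishes unless $\omega$ is balanced.

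A balanced word with $2r$ turns is a product of $2r$ powers, whose exponents $a_i$
sum to $2q$. By Eq.~(\ref{free}),
$T(\omega)\le\prod_i[e(a_i+1)]^{1/2}\le[e(1+q/r)]^r$, and the last expression
increases with $r$. We may instead use H\"older's inequality with two of the
factors in $L^2$, where $\|c^a\|_2=1$. Hence, if $\omega$ has at most $2p$ turns,
\begin{equation}\label{tree}
T(\omega)\le B(p,q)\equiv\min\big\{[e(1+q/p)]^p,\ [e(1+q)]^{p-1}\big\}.
\end{equation}

A {\it switch} removes two corners and rejoins their four sockets in another way.
The least number of switches leading from $\omega$ to $\omega'$ is their
{\it distance}. It equals $n$ minus the number of cycles in $\omega\cup\omega'$.
Adding the corners of $\omega$ one at a time, one finds that the number of matchings
at distance $\chi$ from $\omega$ is
\begin{equation}\label{dist}
[x^\chi]\prod_{i=1}^{n-1}(1+2ix)\le n^{2\chi}/\chi!\,.
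\end{equation}

\noindent{\bf Lemma 1.} {\it Let $\omega$ have at most $2p$ turns, where $p\ge1$,
and let ${\cal G}(\omega,\pi)$ be connected with excess $\chi$. There is a matching
$\omega'$ at distance $\chi$ from $\omega$, with at most $2p$ turns, such that
${\cal G}(\omega',\pi)$ is a tree.}
\medskip

\noindent{\it Proof.} Suppose that $\chi>0$. Take a simple cycle of the graph,
possibly a loop, and a vertex on it. This vertex is itself an alternating cycle of
corners and links, which we orient. The two links used by the chosen cycle of the
graph divide it into two arcs, each containing a corner.

Pick a corner $x\to y$ in one arc and a corner $x'\to y'$ in the other, and replace
them by $\{x,y'\}$ and $\{x',y\}$. This switch splits the vertex in two. The chosen
cycle becomes a path between the two halves, so the graph stays connected and its
excess falls by one.

The switch increases the number of turns only if one of the two corners goes from a
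row socket to a column socket and the other from a column socket to a row socket.
In that case the increase is two. Suppose that every choice of corners at this
vertex is of this kind. Then the vertex has no turns, and all corners within one arc
change the type in the same direction. Since links preserve the type, each arc has
just one corner. Thus the vertex has degree two and no turns.

If this happens at every vertex of the cycle, then by connectedness the cycle is the
whole graph and there are no turns at all. Any of the switches then produces
$2\le2p$ turns. In every case we can therefore lower the excess by one while keeping
at most $2p$ turns. After $\chi$ steps we reach a tree. The distance is exactly
$\chi$, because a switch changes the number of vertices by at most one.
\hfill$\square$
\medskip

Now expand $\E\Tr w$ as a sum over assignments of an index to each corner. A term
vanishes unless each matrix element occurs an even number of times, counting its
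conjugate. We may therefore assume that $w$ has $2q$ letters. Let it have at most
$2p$ turns. The {\it shape} of a term is the partition of the corners according to
equality of their indices.

Fix a shape with $v$ parts, in which the distinct elements occur $2n_1,2n_2,\dots$
times. Following Bandeira and van Handel \cite{bvh}, choose $v-1$ of these elements
that form a spanning tree on the parts. Sum their variances over the indices,
starting from the leaves, and bound all other variances by $1/W$. By
Eq.~(\ref{ens}), the absolute moments of the terms of this shape sum to at most
\begin{equation}\label{shape}
N\,W^{v-1-q}\prod_i(2n_i-1)!!\,.
\end{equation}

The product in Eq.~(\ref{shape}) counts the pairings $\pi$ for which the shape is
obtained by merging vertices of ${\cal G}(\omega,\pi)$. A set of $v'\le q+1$
vertices has at most $\binom{v'}{2}^j/j!\le q^{2j}/j!$ partitions into $v'-j$ parts.
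Let $\beta_\chi$ be the number of balanced matchings at distance $\chi$ from
$\omega$. By Lemma 1, at most $\beta_\chi B(p,q)$ pairings have excess $\chi$.
Together with Eq.~(\ref{dist}), this gives
\begin{equation}\label{key}
|\E\Tr w|\le NB(p,q)\sum_{\chi,j\ge0}\frac{\beta_\chi\,q^{2j}}{j!\,W^{\chi+j}}
\le NB(p,q)\,e^{5q^2/W}.
\end{equation}

The term $\chi=j=0$ comes from the $T(\omega)$ shapes that are trees with $q+1$
vertices. Each contributes a product of variances, summed over distinct indices. A
new vertex must avoid at most $q$ indices, so this sum lies between $N(1-q/W)^q$ and
$N$ when $q\le W$. Consequently, for $q\le W$,
\begin{equation}\label{err}
\Big|\frac1N\E\Tr w-T(\omega)\Big|\le\frac{q^2}{W}\,T(\omega)
+B(p,q)\sum_{\chi+j\ge1}\frac{\beta_\chi\,q^{2j}}{j!\,W^{\chi+j}}.
\end{equation}

We also need the covariance of two traces, with $2q$ letters in all and at most $2p$
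turns each. Only terms in which the traces share a matrix element, and all total
multiplicities are even, can contribute. By H\"older's inequality each is at most
twice its absolute moment. For such a shape, at least half of the pairings counted in
Eq.~(\ref{shape}) join the two traces at a given shared element. These pairings have
connected graphs, and their excess is at least one since there are two words. The
same argument therefore gives, for $q^2\le W$,
\begin{equation}\label{cov}
|\E\Tr w\Tr w'-\E\Tr w\;\E\Tr w'|
\le4NB(2p,q)\,e^{q^2/W}\big(e^{4q^2/W}-1\big)\le C_p\,Nq^{2p+1}/W .
\end{equation}

We can now prove Theorem 1, beginning with the upper bounds. For
$w=(J^kJ^{\dagger k})^p$, Eq.~(\ref{key}) gives
\begin{equation}\label{disc}
\E\|J^k\|^{2p}\le N[e(k+1)]^p\exp(5k^2p^2/W).
\end{equation}
If $y\ge10k^2/W$, take $p=\lfloor yW/10k^2\rfloor\ge yW/20k^2$, and
Eq.~(\ref{tail}) follows from Markov's inequality. For smaller $y$ the right side of
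Eq.~(\ref{tail}) is at least one. This proves (a).

In particular, $\|J\|\le3$ with probability tending to one when $W/\log N\to\infty$.
On that event the polynomial
\[
V=\sum_{1\le a\le25t}e^{-t}\,\frac{t^a}{a!}\,J^a
\]
satisfies $\|e^{t(J-1)}-V\|\le3e^{-t}$. By the triangle inequality for the operator
norm and for normalised Schatten norms, we may replace $U_t$ by $V$ in continuous
time.

The trace $\Tr(VV^\dagger)^p$ is a sum over words whose exponents
$a_1,\dots,a_{2p}$ carry independent Poisson weights of mean $t$. For these words
$2q=S\equiv\sum a_i\le50pt$. We have
$(1+S/2p)^p\le(1+t)^pe^{u(S-2pt)}$ with $u=1/(2+2t)$. The Poisson average of the last
factor is at most $e^{2ptu^2}\le e^{p/2t}$. Hence
\begin{equation}\label{cont}
\E\|V\|^{2p}\le N[e(1+t)]^p\exp\big(p/2t+3125\,p^2t^2/W\big).
\end{equation}
Choosing $\log N\ll p\ll W/t^2$ in Eqs.~(\ref{disc}) and (\ref{cont}) proves the upper
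bound in (c).

For (b), fix $p$. The word $(J^kJ^{\dagger k})^p$ has the Fuss--Catalan number
\[
F_p(k)=\frac1{pk+1}\binom{pk+p}{p}\sim\frac{(pk)^{p-1}}{p!}
\]
of tree pairings \cite{ora}. Equation~(\ref{err}) then gives the asserted mean in
discrete time.

In continuous time the balanced words have total Poisson weight
$e^{-2pt}I_0(2pt)\sim(4\pi pt)^{-1/2}$. Those with some $|a_i-t|>t^{2/3}$ contribute
less than any power of $t$. Inserting $JJ^\dagger$ at a turn from $J$ to $J^\dagger$,
or $J^\dagger J$ at a turn of the other kind, cannot decrease $T$, since the new
letters may be paired with each other (see also Ref.~\cite{kmrs}). For each remaining
balanced word, $T(\omega)$ therefore lies between $F_p(k_-)$ and $F_p(k_+)$, with
$k_\pm=t+O(t^{2/3})$. So the weighted sum of $T(\omega)$ is asymptotic to the right
side of Eq.~(\ref{mom}).

The error in Eq.~(\ref{err}) must gain the same factor $t^{-1/2}$. Fix
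$a_2,\dots,a_{2p}$ and put $A=\lfloor25t\rfloor$. Given $a_1$ and a balanced $\omega'$,
replace the first letter by a string of $1+A-a_1$ like letters, in both $\omega$ and
$\omega'$. This preserves their distance. In the image of $\omega'$, the numbers of
letters $J$ and $J^\dagger$ differ by exactly $A-a_1$. The image thus determines $a_1$,
and then $\omega'$. By Eq.~(\ref{dist}),
\[
\sum_{a_1}\beta_\chi\le(50pt)^{2\chi}/\chi!\,.
\]
Each Poisson weight is $O(t^{-1/2})$, so the weighted sum of the errors is
$O(t^{p-3/2}\,t^2/W)$, as required.

In both cases, Eq.~(\ref{cov}) bounds the variance of the trace, divided by its squared
mean, by $C_pt^4/NW\le C_p(t^2/W)^2$. This tends to zero, which proves (b).

Finally, $G(t)$ is at least the ratio of the traces in Eq.~(\ref{mom}) for $p+1$ and
for $p$. That ratio is $\simeq(1+1/p)^{p-1}t$ in discrete time and
$\simeq(1+1/p)^{p-3/2}t$ in continuous time. Since $p$ is arbitrary, under the
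hypotheses of (b)
\begin{equation}\label{low}
\Prob\big(G(t)\ge(e-\epsilon)t\big)\to1\quad\mbox{for every }\epsilon>0.
\end{equation}
This completes the proof of Theorem 1.

\medskip
For $t\gg t_*$ the bound in Eq.~(\ref{key}) is no longer sharp, and we condition on the
spectrum instead. From now on $J$ is a complex Ginibre matrix and $L=\log N$. We use two
classical facts \cite{gin,meh}.

First, condition on the eigenvalues and order them by any rule depending only on them.
Then $J$ is unitarily equivalent to an upper triangular matrix $M$ with this diagonal,
whose elements above the diagonal are independent complex Gaussians of variance $1/N$.
Statements below that are invariant under unitary conjugation may therefore each be
proved with their own ordering.

Second, the eigenvalues form a determinantal process whose kernel is an orthogonal
projection. Its intensity $\rho(z)$ is $N/\pi$ times the probability that a Poisson
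variable of mean $N|z|^2$ is less than $N$. By Chernoff's bound,
\begin{equation}\label{rho}
\big|\pi\rho(z)/N-{\bf 1}_{|z|<1}\big|\le\exp\big[-N(|z|^2-1-\log|z|^2)\big].
\end{equation}

For any determinantal process with an orthogonal projection kernel $K$ of finite rank,
the pair intensity is at most the product of the intensities. Also, for bounded real
$\varphi$,
\begin{equation}\label{mgf}
\E\,e^{\sum\varphi(\lambda)}=\det\big[1+K(e^\varphi-1)K\big]
\le\exp\int(e^\varphi-1)\rho .
\end{equation}
It follows that if $|\varphi|\le C/L$ and $\int\varphi^2\rho\le C/L$, then
\begin{equation}\label{bern}
\Prob\Big(\Big|\sum\varphi(\lambda)-\int\varphi\rho\Big|>x\Big)
\le2\exp\big[-c'L\min(x,x^2)\big],
\end{equation}
where $c'>0$ depends only on $C$.

Fix a sufficiently small $\eta\le1/100$. Constants $C$ may depend on $\eta$, while
constants $C_0$ are absolute. With $\delta$ as in Eq.~(\ref{gamma}), call an eigenvalue
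an {\it outlier} if $\ell(\lambda)>(1-3\eta)\delta$. Put
\[
d(\lambda)=\delta+\max(1-|\lambda|,0),\qquad
u_\lambda(z)=1/\max(|z-\lambda|,\eta\delta).
\]
Sums over $\mu$ below run over the eigenvalues.

\medskip
\noindent{\bf Lemma 2.} {\it With probability tending to one the following hold.

(i) The spectrum lies in $|z|\le1+2\delta$, and $\gamma\ge(1-\eta)\delta$. Every disc of
radius $\delta$ contains at most $C_0L$ eigenvalues. There are at most $N^{4\eta}$
outliers. They are at least $N^{-1/3}$ from each other and at least $\delta/4$ from all
other eigenvalues.

(ii) For all $1\le|z|,|z'|\le1+3\delta$ and $0\le s\le1+2\delta$,
\begin{align}
\frac1N\sum_{|\mu|\le s}u_\mu(z)^2&\le\log\frac C{d(s)},&
\frac1N\sum_\mu u_\mu(z)u_\mu(z')&\le\log\frac C{|z-z'|+\delta},\label{s1}\\
\frac1N\sum_\mu u_\mu(z)^4&\le\frac C{\delta^2},&
\frac1N\sum_\mu\frac{u_\mu(z)}{d(\mu)}&\le CL^2.\label{s2}
\end{align}

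(iii) Every outlier $\lambda$ satisfies
$\big|N^{-1}\sum_{\mu\ne\lambda}|\lambda-\mu|^{-2}+\log2\delta\big|\le C_0\sqrt\eta$.}
\medskip

\noindent{\it Proof.} The first two claims of (i) follow from Eq.~(\ref{gamma}), whose
discrete case gives the spectral radius. The bound on discs follows from Eq.~(\ref{mgf})
and a union bound over a grid.

By Eq.~(\ref{rho}), the mean number of eigenvalues with $1+y\delta<|\lambda|\le1+2\delta$
in a sector of angle $\phi$ is at most $\phi N^{1/2-2b^2y^2+o(1)}$. Outliers in
$|z|\le1+2\delta$ have $|\lambda|-1>(1-3\eta)\delta$. They lie in a sector of angle $2\pi$
in discrete time and $O(\sqrt\delta)$ in continuous time, which is $N^{2b^2-1/2+o(1)}$ in
both cases. Their mean number is therefore at most $N^{3\eta+o(1)}$. With probability
tending to one, none has $|\lambda|-1>(1+\eta)\delta$.

Since $2b^2\ge1/4$, the mean number of pairs of these outliers closer than $N^{-1/3}$ is at
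most $N^{3\eta+1/6-(1-3\eta)^2/4+o(1)}$. The mean number of them with another eigenvalue
within $\delta/4$ is at most $N^{3\eta-(3/4-3\eta)^2/4+o(1)}$. Both tend to zero, which
proves (i).

By the bound on discs, each normalised sum in (ii) is at most $C$ times the corresponding
area integral over $|\mu|\le1+3\delta$. This gives Eq.~(\ref{s2}). For the first bound in
Eq.~(\ref{s1}) we use
\begin{equation}\label{int}
\frac1\pi\int_{|\mu|\le s}\frac{d^2\mu}{|z-\mu|^2}=\log\frac{|z|^2}{|z|^2-s^2}
\qquad(s<|z|).
\end{equation}
The annulus $1-\delta\le|\mu|\le1+2\delta$ contributes $O(1)$ to the integral of
$u_\mu(z)^2$. The mean of the sum is thus at most $\log[C/d(s)]$. Apply Eq.~(\ref{bern}),
with $x$ a large constant, on nets in $z$ and $s$ of polynomial size. The bound extends to
all $z$ by Lipschitz continuity and to all $s$ by monotonicity.

For the second bound in Eq.~(\ref{s1}), put $h=|z-z'|+\delta$. For $|\mu|\le1-h$, use
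$2u_\mu(z)u_\mu(z')\le u_\mu(z)^2+u_\mu(z')^2$ and the first bound. Over the remaining layer,
of width $O(h)$, the area integral of $u_\mu(z)u_\mu(z')$ is $O(1)$.

For (iii), condition on an eigenvalue at $\lambda$, with
$1-3\eta\le(|\lambda|-1)/\delta\le1+\eta$. The other eigenvalues again form a determinantal
projection process \cite{st}. Its intensity is $\rho$ less a non-negative function of
integral one. Apply Eq.~(\ref{bern}) to
$\varphi(\mu)=N^{-1}\max(|\lambda-\mu|,\delta/4)^{-2}$, for which the constants are absolute.
By Eqs.~(\ref{rho}) and (\ref{int}), the mean of $\sum\varphi$ is $-\log2\delta+O(\eta)+o(1)$.
A deviation of $C_0\sqrt\eta$ has probability at most $N^{-4\eta}$, if $C_0$ is large and then
$\eta$ is small. Integrating over $\lambda$ against $\rho$, the mean number of exceptional
outliers tends to zero. By (i) the cutoff in $\varphi$ has no effect. \hfill$\square$
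\medskip

We next separate the outliers from the rest of the spectrum. Let $P_\lambda$ be the spectral
projection of $J$ at $\lambda$, so that $\|P_\lambda\|^2$ is the diagonal overlap. Remove open
discs of radius $\eta\delta$ about the outliers from the convex set
\[
\{z:\ \ell(z)\le(1-2\eta)\delta,\ \ |z|\le1+3\delta\},
\]
and let $\Gamma$ be the boundary of what remains.

On the event of Lemma 2, $\Gamma$ encloses exactly the eigenvalues that are not outliers. It
lies in $1\le|z|\le1+3\delta$, at distance at least $\eta\delta$ from the spectrum. Its length
in any disc of radius $s$ is at most $Cs$, since the small circles are about $N^{-1/3}$ or more
apart and have total length $o(N^{-1/3})$. Write $U_t=f_t(J)$, so that $|f_t|=e^{t\ell}$. Then
\begin{equation}\label{split}
U_t=\sum_{\rm outliers}f_t(\lambda)P_\lambda+Z_t,\qquad
Z_t=\frac1{2\pi i}\oint_\Gamma f_t(z)\,(z-J)^{-1}dz .
\end{equation}

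\noindent{\bf Lemma 3.} {\it With probability tending to one, every outlier satisfies
$|\log(2\delta\|P_\lambda\|^2)|\le C_0\sqrt\eta$. Moreover, the Gram matrix of the unit right
eigenvectors of the outliers is within $o(1)$ of the identity in norm, and so is that of the unit
left eigenvectors.}
\medskip

\noindent{\it Proof.} Put $\lambda$ first on the diagonal of $M$. The recursion for the left
eigenvector \cite{cm} shows that, given the spectrum, $\|P_\lambda\|^2$ has the law of
$\prod_{\mu\ne\lambda}(1+x_\mu\epsilon_\mu)$ \cite{bd}. Here $x_\mu=1/N|\lambda-\mu|^2$, and the
$\epsilon_\mu$ are independent exponential variables of mean one.

By Lemma 2(i), $\max x_\mu\le C_0/L$ and $\sum x_\mu^2\le C_0/L$. The variable
$\log(1+x\epsilon)$ lies between $0$ and $x\epsilon$, and its mean lies between $x-x^2$ and $x$.
By Bernstein's inequality, $\log\|P_\lambda\|^2$ is within $C_0\sqrt\eta$ of $\sum x_\mu$, except
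with probability $N^{-5\eta}$. Lemma 2(iii) and a union bound give the first claim.

Now put all the outliers first. By Markov's inequality, the strictly upper part of their block has
Hilbert--Schmidt norm at most $\zeta=LN^{4\eta-1/2}$, with probability tending to one. Its diagonal
elements are $N^{-1/3}$ apart. The $j$th right eigenvector, normalised to have $j$th coordinate one,
is therefore within $2\zeta N^{1/3}$ of the $j$th basis vector. Since
$N^{2\eta}\zeta N^{1/3}\to0$, the claim for right eigenvectors follows. The transpose of $J$ has the
same law and the same eigenvalues as $J$, which gives the claim for left eigenvectors.
\hfill$\square$
\medskip

Bounding $Z_t$ by the norm of the resolvent would lose a power of $N$. The next lemma avoids this
loss by using the near orthogonality of different rows of the resolvent at different points of
$\Gamma$.

\medskip
\noindent{\bf Lemma 4.} {\it With probability tending to one, for all $t\ge0$,
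\begin{equation}\label{rem}
\|Z_t\|\le L^{C_0}N^{1/4}\,e^{(1-2\eta)\delta t}.
\end{equation}
Let $r$ be a unit right eigenvector for the eigenvalue with $\ell(\lambda)=\gamma$. Conditionally on
any spectrum as in Lemma 2,}
\begin{equation}\label{row}
\E\,\|r^\dagger Z_t\|^2\le C\delta^{-1}e^{2(1-2\eta)\delta t}.
\end{equation}

\noindent{\it Proof.} Condition on the spectrum, ordered as $\lambda_1,\dots,\lambda_N$. For
$z,z'\in\Gamma$ write $u_n=u_n(z)=1/|z-\lambda_n|$ and $x_n=u_n^2/N$, and use primes for quantities
at $z'$. Put $d_n=d(\lambda_n)$.

Let $\psi$ be row $i$ of $(z-M)^{-1}$, and let $\psi'$ be row $k\ge i$ of $(z'-M)^{-1}$. As for the
eigenvectors in Ref.~\cite{cm}, $\psi_n=0$ for $n<i$, and
\[
\psi_i=\frac1{z-\lambda_i},\qquad
\psi_n=\frac1{z-\lambda_n}\sum_{j<n}\psi_jM_{jn}\quad(n>i).
\]
Set $A_n=\sum_{j\le n}|\psi_j|^2$ and $Y_n=\sum_{j\le n}\psi_j\overline{\psi'_j}$. Revealing the
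columns of $M$ in order, we obtain
\begin{equation}\label{rec}
A_n=(1+x_n\epsilon_n)A_{n-1}\quad(n>i),\qquad
Y_n=(1+c_n)Y_{n-1}+\Delta_n\quad(n>k).
\end{equation}
Here the $\epsilon_n$ are independent exponential variables of mean one,
$c_n=1/[N(z-\lambda_n)\overline{(z'-\lambda_n)}]$, and the $\Delta_n$ are martingale differences.
Given the earlier columns, $\Delta_n$ is the centred product of two complex Gaussians with variances
$x_nA_{n-1}$ and $x'_nA'_{n-1}$.

To prove Eq.~(\ref{row}), put the leading eigenvalue first, so that $r$ is the first basis vector, and
take $i=k=1$. By Eqs.~(\ref{rec}) and (\ref{s1}),
\[
|\E Y_N|\le u_1u_1'\exp\sum_n|c_n|\le\frac{Cu_1u_1'}{|z-z'|+\delta}.
\]
The integral of this bound over $z'\in\Gamma$ is at most $Cu_1^2\log(2+|z-\lambda_1|/\delta)$. The
remaining integral over $z$ is at most $C/\delta$. Since $|f_t|\le e^{(1-2\eta)\delta t}$ on $\Gamma$,
this proves Eq.~(\ref{row}).

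For Eq.~(\ref{rem}), order the eigenvalues by decreasing modulus. Then Eq.~(\ref{s1}) gives
$\exp\sum_{n>i}x_n\le C/d_i$. Let $m=\lfloor\eta^2b^2L/2\rfloor$, so that $mx_n\le1/2$, and write
$\|\cdot\|_m$ for the conditional $L^m$ norm. We have
\[
\E(1+x_n\epsilon_n)^m\le(1-mx_n)^{-1}\le\exp(mx_n+m^2x_n^2),
\]
and $m\sum x_n^2\le C$ by Eq.~(\ref{s2}). Hence
\begin{equation}\label{A}
\|A_n\|_m\le Cu_i^2\exp\sum_{i<j\le n}x_j\le Cu_i^2/d_i .
\end{equation}

Now let $k>i$. Gaussian moment bounds give
\[
\|Y_k\|_m\le Cm\,u_k'\big(x_k\|A_{k-1}\|_m\big)^{1/2},\qquad
\|\Delta_n\|_m\le Cm\big(x_nx_n'\|A_{n-1}\|_m\|A'_{n-1}\|_m\big)^{1/2}.
\]
Also $|1+c_n|\le e^{(x_n+x_n')/2}$. We solve the linear recursion for $Y_N$ and apply Burkholder's
inequality \cite{burk}, in the form $\|\sum\xi_n\|_m\le C_0m(\sum\|\xi_n\|_m^2)^{1/2}$ for martingale
differences $\xi_n$. The growth before step $n$, given by the first bound in Eq.~(\ref{A}), and the
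growth after step $n$ multiply to at most $C(d_id_k)^{-1/2}$. Thus
\[
\|Y_N\|_m\le Cm^2\,\frac{u_iu_k'}{\sqrt{d_id_k}}
\Big[\sqrt{x_k}+\Big(\sum_nx_nx_n'\Big)^{1/2}\Big].
\]
Since $\min(u_n,u_n')\le C/(|z-z'|+\delta)$ and $\sum(x_n+x_n')\le CL$, this gives
\begin{equation}\label{Y}
\|Y_N\|_m\le\frac{CL^3}{\sqrt N}\,\frac{u_i(z)u_k(z')}{\sqrt{d_id_k}}
\Big[u_k(z)+\frac1{|z-z'|+\delta}\Big].
\end{equation}

Let $H_{ik}=H_{ki}$ be the integral of $|Y_N|$ over $\Gamma\times\Gamma$. By Markov's inequality,
$H_{ik}\le L\|H_{ik}\|_m$ for all $i,k$, except with probability $N^2L^{-m}\to0$. We bound
$\|H_{ik}\|_m$ by Minkowski's inequality, using
\begin{equation}\label{len}
\sup_{w\in\mathbb{C}}\int_\Gamma\frac{|dz|}{|z-w|+\delta}\le CL .
\end{equation}
For $i=k$, the bound $|Y_N|\le(A_NA_N')^{1/2}$ and Eq.~(\ref{A}) give $H_{ii}\le CL^3/\delta$.

For the other terms, let $y$ be any unit vector and put $a(z)=\sum_i|y_i|u_i(z)/\sqrt{d_i}$. In the
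first term of Eq.~(\ref{Y}) we integrate out $z'$. In the second we use
$2a(z)a(z')\le a(z)^2+a(z')^2$. With Eq.~(\ref{len}), the result is
\[
\sum_{i<k}|y_i||y_k|H_{ik}\le\frac{CL^5}{\sqrt N}\int_\Gamma a(z)^2\,|dz| .
\]
By the Cauchy--Schwarz inequality and Eq.~(\ref{s2}),
\[
a(z)^2\le\sum_i\frac{u_i(z)}{d_i}\sum_i|y_i|^2u_i(z)\le CNL^2\sum_i|y_i|^2u_i(z),
\]
so that $\int_\Gamma a^2\le CNL^3$. Altogether, in the basis in which $J$ is triangular,
\[
\|y^\dagger Z_t\|^2\le\sup_\Gamma|f_t|^2\sum_{i,k}|y_i||y_k|H_{ik}
\le CL^8\sqrt N\,e^{2(1-2\eta)\delta t}.
\]
The event used here depends on neither $y$ nor $t$, and Eq.~(\ref{rem}) follows. \hfill$\square$
\medskip

It remains to deduce Theorem 2. By passing to subsequences, we may suppose that $t/t_*$ is bounded or
tends to infinity.

If $t/t_*$ is bounded, then $g(t)$ is of order $t$ by Eq.~(\ref{gamma}). Equation~(\ref{low}) bounds
$G(t)/t$ from below. Equations~(\ref{disc}) and (\ref{cont}), with $p=\lceil L\rceil$, bound it from
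above. If $t/t_*\to0$, then $g(t)=et$ with probability tending to one, and Theorem 1(c) applies.

Suppose now that $t/t_*\to\infty$, so that $g(t)\simeq e^{2\gamma t}/2\delta$. Up to a phase, each
$P_\lambda$ is $\|P_\lambda\|$ times the outer product of its unit right and left eigenvectors. By
Lemma 3, the sum in Eq.~(\ref{split}) therefore has norm
\begin{equation}\label{main}
(1+o(1))\max_{\rm outliers}e^{t\ell(\lambda)}\|P_\lambda\|
=\frac{e^{\gamma t}}{\sqrt{2\delta}}\,\exp\big[O(\sqrt\eta)+o(1)\big],
\end{equation}
with an absolute constant in $O(\sqrt\eta)$.

Since $\gamma\ge(1-\eta)\delta$, Eq.~(\ref{rem}) shows that the ratio of $\|Z_t\|$ to this quantity is
at most $L^{C_0}e^{-\eta\delta t}$. This proves the upper bound in (b). If $\delta t/\log L\to\infty$,
the ratio tends to zero for every fixed $\eta$. Letting $\eta\to0$ then proves (a).

For the lower bound in (b), multiply Eq.~(\ref{split}) on the left by $r^\dagger$. The sum becomes a
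combination of the unit left eigenvectors of the outliers. The coefficient of the leading one has modulus
$e^{\gamma t}\|P_\lambda\|$. By Lemma 3, the norm of this combination is bounded below by the right side
of Eq.~(\ref{main}). By Eq.~(\ref{row}) and Markov's inequality, $\|r^\dagger Z_t\|$ is smaller by a factor
that is $O(e^{-\eta\delta t})$ in probability, and this tends to zero. Since
$G(t)\ge\|r^\dagger U_t\|^2$, the proof of Theorem 2 is complete.

\end{document}
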